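# A short proof of the adaptive $L^p$ rate for a density derivative in the GARCH-type model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao and Wei bounded the $L^p$-risk ($1\le p<\infty$) of a hard thresholding estimator of $f'_{\sigma^2}$ in the model $S=\sigma^2Z$, where $\sigma^2\in[0,1]$, $Z$ is a product of $\nu$ independent uniform variables, and $f'_{\sigma^2}$ lies in a ball of $B^s_{r,q}$ with $1\le r<\infty$ and $s>1/r$. We derive their bound from one scalar inequality and one exponential moment, treating all parameter zones at once. We do not assume that the density of $S$ is bounded, a hypothesis which fails whenever $\nu\ge2$. Their linear upper bound and, for balls of sufficiently large radius, their lower bound also receive short proofs.

**Keywords:** Wavelets; Hard thresholding; GARCH-type model; Density derivative; Besov spaces

## 1 Introduction

Let $S_1,\dots,S_n$ be independent copies of
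$$S=\sigma^2Z,\qquad Z=U_1\cdots U_\nu .$$
Here $\nu\ge1$ is known, the variables $\sigma^2,U_1,\dots,U_\nu$ are independent, each $U_i$ is uniform on $[0,1]$, and $\sigma^2$ has an unknown density $f=f_{\sigma^2}$ supported in $[0,1]$. The aim is to recover $f'$ under $L^p$-risk.

Chesneau [4] constructed wavelet estimators of $f$ in this model, and Prakasa Rao [12] treated $f'$ under $L^2$-risk. For $\nu=1$, Abbaszadeh et al. [1] obtained $L^p$ bounds. In 2019, Cao and Wei [3] gave $L^p$ bounds for general $\nu$, their main result being an adaptive rate for hard thresholding. Later, Wu et al. [14] considered pointwise estimation of $f$.

The proof in [3] follows Donoho et al. [8]. It applies the inequalities of Rosenthal and Bernstein, sorts the coefficients into four classes, introduces two auxiliary resolution levels, and treats separately the case $r>p$, the dense zone and the sparse zone. Two more economical ideas are known. One is to bound the thresholding error deterministically, as in Donoho et al. [7] and Delyon and Juditsky [6]. The other, from the theory of maximal spaces [5, 11], is to obtain the rate by embedding the Besov ball in a weak sequence space; see [10] for a related argument in an inverse problem.

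Our proof builds on both ideas. Lemma 4.2 is a variant of the pointwise bound in [6]. Its remainder is a positive part, which a single exponential moment controls, so no separate moment and deviation inequalities are needed. The weak spaces are replaced by the inequality $\min\{x,t\}\le x^\theta t^{1-\theta}$. Cao and Wei already use the same value of $\theta$ for one of their four classes in the sparse zone. We observe that it handles every thresholded level in every zone, including $r>p$. The only result quoted in the proof is the standard wavelet description of Besov spaces.

The argument also gives more than the original statement. It needs no bound on the density of $S$, and outside one critical case it removes the factor $(\ln n)^p$.

Section 2 fixes the notation and Sect. 3 states the theorems. Three lemmas are proved in Sect. 4 and applied in Sect. 5.

## 2 Besov ball and estimators

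We write $A\lesssim B$ if $A\le CB$ for all large $n$, with $C$ independent of $n$, $f$ and the indices $j,k$. The symbols $\gtrsim$ and $\sim$ are understood accordingly. Put $x_+=\max\{x,0\}$ and
$$b=\nu+\tfrac32,\qquad s_u=\min\Big\{s,\ s-\frac1r+\frac1u\Big\}\quad(0<u<\infty).$$

### 2.1 Besov ball

Let $r,q\in[1,\infty]$ and $s>0$, and let $m$ be the integer with $m<s\le m+1$. As in [3], we use the norm
$$\|g\|_{B^s_{r,q}}=\|g\|_r+\|g^{(m)}\|_r+\big\|t^{m-s}\omega_r^2(g^{(m)},t)\big\|_{L^q((0,\infty),dt/t)},\tag{1}$$
where $\omega^2_r(g,t)=\sup_{|h|\le t}\|g(\cdot+2h)-2g(\cdot+h)+g\|_r$. Let $\mathcal F$ be the set of absolutely continuous densities $f$ on $\mathbb R$ with $\operatorname{supp}f\subseteq[0,1]$ and $\|f'\|_{B^s_{r,q}}\le M$.

Fix a Daubechies scaling function $\phi$ and wavelet $\psi$ of class $C^N$, where $N>s$ and $N\ge\nu+1$. For any function $w$, write $w_{j,k}(x)=2^{j/2}w(2^jx-k)$. Let $\Omega_j$ consist of those $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[0,1]$, so that $|\Omega_j|\lesssim2^j$. Set $\alpha_{j,k}=\langle f',\phi_{j,k}\rangle$ and $\beta_{j,k}=\langle f',\psi_{j,k}\rangle$.

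For $r<\infty$, $f\in\mathcal F$ and $J\ge0$, the wavelet description of Besov spaces [9, Chaps. 8–9] gives
$$f'=\sum_{k\in\Omega_J}\alpha_{J,k}\phi_{J,k}+\rho_J,\qquad \rho_J=\sum_{j\ge J}\sum_{k\in\Omega_j}\beta_{j,k}\psi_{j,k},$$
with convergence in $L^r$, and
$$\|\beta_{j,\cdot}\|_{l_r}\lesssim2^{-j(s+\frac12-\frac1r)}.\tag{2}$$

### 2.2 Estimators

The estimators are those of [3, 12]. With the operator $Tg(x)=(xg(x))'$ of [4], let
$$\widehat\alpha_{j,k}=-\frac1n\sum_{i=1}^nT^\nu\big((\phi_{j,k})'\big)(S_i),\qquad \widehat\beta_{j,k}=-\frac1n\sum_{i=1}^nT^\nu\big((\psi_{j,k})'\big)(S_i).$$
Given an integer $\tau\ge1$ and a constant $\Upsilon>0$, put
$$2^{j_1}\sim\Big(\frac n{\ln n}\Big)^{\frac1{2b}},\qquad t_j=\Upsilon\,2^{(\nu+1)j}\sqrt{\frac jn},\qquad \widetilde\beta_{j,k}=\widehat\beta_{j,k}I\{|\widehat\beta_{j,k}|\ge t_j\}.$$
The linear and nonlinear estimators of $f'$ are
$$\widehat g^{\,\rm lin}=\sum_{k\in\Omega_{j_0}}\widehat\alpha_{j_0,k}\phi_{j_0,k},\qquad \widehat g^{\,\rm non}=\sum_{k\in\Omega_\tau}\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Omega_j}\widetilde\beta_{j,k}\psi_{j,k}.$$
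The admissible values of $\Upsilon$ will be expressed through
$$V_w=\Big((\nu+2)!\sum_{\ell=0}^\nu\|w^{(\ell+1)}\|_2\Big)^2,\qquad w\in\{\phi,\psi\}.$$

## 3 Results

The theorems are numbered as in [3]. The second is the main one.

**Theorem 3.1** *Let $p,r\in[1,\infty)$, $q\in[1,\infty]$ and $s_p>0$ (which holds if $s>1/r$). If $2^{j_0}\sim n^{1/(2s_p+2b)}$, then*
$$\sup_{f\in\mathcal F}E\|\widehat g^{\,\rm lin}-f'\|_p^p\lesssim n^{-\frac{s_pp}{2s_p+2b}}.$$

**Theorem 3.2** *Let $p,r\in[1,\infty)$, $q\in[1,\infty]$, $s>1/r$ and $\Upsilon\ge4V_\psi+bp$. Then*
$$\sup_{f\in\mathcal F}E\|\widehat g^{\,\rm non}-f'\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}n\Big)^{\alpha p},\qquad \alpha=\min\Big\{\frac s{2s+2b},\ \frac{s-\frac1r+\frac1p}{2(s-\frac1r)+2b}\Big\}.$$
*If $r(s+b)\ne bp$, the factor $(\ln n)^p$ can be omitted.*

*Remark 1* In [3] the density $f_S$ of $S$ is assumed to be bounded by a known constant $C_*$, necessarily at least $1$. For $\nu\ge2$ no $f$ has this property, because
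$$P(S\le x)\ge P(U_1U_2\le x)=x(1-\ln x),\qquad 0<x<1.$$
The assumption must therefore be dropped if the upper bounds are to have content for $\nu\geq 2$.

*Remark 2* Theorem 3.2 covers every threshold allowed in [3]. There $\Upsilon=c\gamma$ with $c>\max\{8C_{\min},1\}$, $\gamma\ge2bp$ and
$$C_{\min}=(\nu+2)!\sum_{\ell=0}^\nu\Big[(\nu+1)(\nu+2)!\,C_*\|\psi^{(\ell+1)}\|_2^2+2\|\psi^{(\ell+1)}\|_\infty\Big].$$
For any $C_*\ge1$, the Cauchy–Schwarz inequality gives $V_\psi\le C_{\min}$. Hence $c\gamma\ge(c+\gamma)/2\ge4V_\psi+bp$.

**Theorem 3.3** *Let $p\in[1,\infty)$, $r,q\in[1,\infty]$ and $s>0$. Suppose that $\|f_0'\|_{B^s_{r,q}}<M$ for some $f_0\in\mathcal F$. Then, with the infimum taken over all estimators,*
$$\inf_{\widehat g}\sup_{f\in\mathcal F}E\|\widehat g-f'\|_p^p\gtrsim n^{-\frac{(s-1/r+1/p)p}{2(s-1/r)+2b}}.$$

*Remark 3* Some condition on $M$ is necessary, since $\mathcal F$ is empty for $M<1$. In [3] it enters through the choice of a reference density in the proof.

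## 4 Some lemmas

For $c=(c_k)_{k\in\Omega_j}$ and $0<u<\infty$, define
$$[c]_{j,u}=2^{j(\frac12-\frac1u)}\Big(\sum_{k\in\Omega_j}|c_k|^u\Big)^{1/u}.$$
The first lemma records standard facts in this notation.

**Lemma 4.1** *Let $p,r\in[1,\infty)$, $0<u<\infty$, $w\in\{\phi,\psi\}$ and $f\in\mathcal F$. Then*
$$\Big\|\sum_{k\in\Omega_j}c_kw_{j,k}\Big\|_p\lesssim[c]_{j,p},\qquad[\beta_{j,\cdot}]_{j,u}\lesssim2^{-js_u}.$$
*If $s_p>0$, then also $\|\rho_J\|_p\lesssim2^{-Js_p}$.*

*Proof* The supports of the $w_{j,k}$ at level $j$ have bounded overlap, so $|\sum_kc_kw_{j,k}|^p\lesssim\sum_k|c_kw_{j,k}|^p$. Integration gives the first bound. The second follows from (2) and $\|c\|_{l_u}\le|\Omega_j|^{(1/u-1/r)_+}\|c\|_{l_r}$. For the third, take $u=p$ and sum over $j\ge J$. □

The next lemma is all that we use about the thresholding rule.

**Lemma 4.2** *For $\beta,\xi\in\mathbb R$ and $t>0$,*
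$$\big|(\beta+\xi)I\{|\beta+\xi|\ge t\}-\beta\big|\le2\min\{|\beta|,t\}+(2|\xi|-t)_+.$$

*Proof* If $|\beta+\xi|\ge t$, the left side is $|\xi|=(t-|\xi|)+(2|\xi|-t)$, and $t-|\xi|\le\min\{|\beta|,t\}$. Otherwise it is $|\beta|$, which is at most $2|\beta|$ and also at most $t+|\xi|\le2t+(2|\xi|-t)$. □

The last lemma supplies the probabilistic input. Its first step is the unbiasedness argument of [4, 12]. Its second uses the bound $xf_S(x)\le1$, familiar from multiplicative censoring (cf. [2]).

**Lemma 4.3** *Let $\zeta=\sqrt n\,2^{-(\nu+1)j}(\widehat\beta_{j,k}-\beta_{j,k})$. There is $n_0$, depending only on $\nu,\phi,\psi$, such that for $f\in\mathcal F$, $n\ge n_0$ and $2\le2^j\le\sqrt n$,*
$$Ee^{z|\zeta|}\le2e^{V_\psi z^2}\qquad(0\le z\le2\sqrt j).$$
*The same holds for $\widehat\alpha_{j,k}-\alpha_{j,k}$, with $V_\phi$ in place of $V_\psi$.*

*Proof* Let $w=\psi$ or $\phi$, and put $X=-2^{-(\nu+1)j}T^\nu((w_{j,k})')(S)$. For $g\in C^1$,
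$$E\,(Tg)(xU_1)=\int_0^1\frac d{dy}\big[y\,g(xy)\big]\,dy=g(x).$$
Applying this $\nu$ times and integrating by parts, we get $2^{(\nu+1)j}EX=-E(w_{j,k})'(\sigma^2)=\langle f',w_{j,k}\rangle$. Thus $\zeta$ is a sum of $n$ independent copies of $(X-EX)/\sqrt n$.

Since $T(x^\ell g^{(\ell)})=(\ell+1)x^\ell g^{(\ell)}+x^{\ell+1}g^{(\ell+1)}$, induction gives $T^\nu g=g+\sum_{\ell=1}^\nu c_\ell x^\ell g^{(\ell)}$ with $0\le c_\ell\le(\nu+1)!$. As $0\le S\le1$ and $\nu+1\ge\frac32$,
$$|X|\le\|w'\|_\infty+S\,W_{j,k}(S),\qquad W=(\nu+1)!\sum_{\ell=1}^\nu|w^{(\ell+1)}|.\tag{3}$$
Write $S=YU_\nu$ with $Y$ independent of $U_\nu$. Then $f_S(x)=E[Y^{-1}I\{Y\ge x\}]\le1/x$, so $E[S^2W_{j,k}(S)^2]\le\|W\|_2^2$. Together with $\|w'\|_\infty^2\le2\|w'\|_2\|w''\|_2$, this yields
$$(EX^2)^{1/2}\le\|w'\|_2+\|w''\|_2+\|W\|_2\le V_w^{1/2}.$$

By (3), $z|X-EX|/\sqrt n\lesssim(j2^j/n)^{1/2}$, so the left side is at most $1$ for $n\ge n_0$. From $e^y\le1+y+y^2$ on $[-1,1]$ we obtain $Ee^{\pm z\zeta}\le(1+V_wz^2/n)^n\le e^{V_wz^2}$. Adding the bounds for the two signs finishes the proof. □

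## 5 Proofs of results

### 5.1 Proofs of upper bounds

For a random function $F$, put $\mathcal N(F)=(E\|F\|_p^p)^{1/p}$. This is a norm. Since $2^{j_0},2^{j_1}\lesssim n^{1/5}$, Lemma 4.3 applies for large $n$ to every level used by the estimators. We pass from exponential moments to powers by
$$(x_+)^p\le p^pe^x\qquad(x\in\mathbb R).\tag{4}$$
In particular, the choice $z=1$ gives $E|\zeta|^p\lesssim1$. Hence, by Lemma 4.1,
$$\mathcal N\Big(\sum_{k\in\Omega_j}(\widehat\alpha_{j,k}-\alpha_{j,k})\phi_{j,k}\Big)\lesssim2^{bj}n^{-1/2}\qquad(j=\tau\text{ or }j_0).\tag{5}$$

*Proof of Theorem 3.1* By (5) and Lemma 4.1,
$$\mathcal N(\widehat g^{\,\rm lin}-f')\lesssim2^{bj_0}n^{-1/2}+2^{-j_0s_p}\sim n^{-\frac{s_p}{2s_p+2b}}.\qquad\square$$

*Proof of Theorem 3.2* Put $\varepsilon=\sqrt{\ln n/n}$ and, for $\tau\le j\le j_1$,
$$\mu_{j,k}=\min\{|\beta_{j,k}|,t_j\},\qquad R_{j,k}=\big(2|\widehat\beta_{j,k}-\beta_{j,k}|-t_j\big)_+.$$
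The triangle inequality, (5), and Lemmas 4.1 and 4.2 give
$$\mathcal N(\widehat g^{\,\rm non}-f')\lesssim n^{-1/2}+2^{-j_1s_p}+\sum_{j=\tau}^{j_1}\big(E[R_{j,\cdot}]_{j,p}^p\big)^{1/p}+\sum_{j=\tau}^{j_1}[\mu_{j,\cdot}]_{j,p}.\tag{6}$$
We have $2\alpha<1$, and $2\alpha\le s_p/b$ because $s>1/r$. Since $2^{-j_1}\sim\varepsilon^{1/b}$, the first two terms are $\lesssim\varepsilon^{2\alpha}$.

For the first sum, $j\ge1$ implies $R_{j,k}\le2^{(\nu+1)j}n^{-1/2}(2\sqrt j\,|\zeta|-\Upsilon j)_+$. By (4) and Lemma 4.3 with $z=2\sqrt j$,
$$E\big(2\sqrt j\,|\zeta|-\Upsilon j\big)_+^p\le2p^pe^{(4V_\psi-\Upsilon)j}\le2p^pe^{-bpj}.$$
So the first sum is $\lesssim n^{-1/2}\sum_{j\ge1}(2/e)^{bj}\lesssim\varepsilon^{2\alpha}$.

For the second sum, let $0<\theta<1$. We have $\mu_{j,k}\le t_j^{1-\theta}|\beta_{j,k}|^\theta$ and $2^{j/2}t_j\lesssim2^{bj}\varepsilon$. Lemma 4.1 with $u=\theta p$ therefore gives
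$$[\mu_{j,\cdot}]_{j,p}\le(2^{j/2}t_j)^{1-\theta}\,[\beta_{j,\cdot}]_{j,\theta p}^\theta\lesssim\varepsilon^{1-\theta}2^{jD(\theta)},\tag{7}$$
where
$$D(\theta)=b(1-\theta)-\theta s_{\theta p}=\max\Big\{b-\theta(s+b),\ \ b-\tfrac1p-\theta\big(s-\tfrac1r+b\big)\Big\}.$$
Both affine functions decrease, so $D$ vanishes at the larger of their zeros, namely
$$\theta_0=\max\Big\{\frac b{s+b},\ \frac{b-1/p}{s-1/r+b}\Big\}=1-2\alpha\in(0,1).$$
With $\theta=\theta_0$, (7) reads $[\mu_{j,\cdot}]_{j,p}\lesssim\varepsilon^{2\alpha}$. There are at most $j_1\lesssim\ln n$ levels, so (6) is $\lesssim\varepsilon^{2\alpha}\ln n$. Taking $p$th powers proves the stated bound.

It remains to prove the refinement. If $r(s+b)\ne bp$, the two zeros differ, so $D(\theta)=-d(\theta-\theta_0)$ near $\theta_0$ for some $d>0$. Using (7) with $\theta=\theta_0\pm\delta$ for a small fixed $\delta>0$, we find
$$[\mu_{j,\cdot}]_{j,p}\lesssim\varepsilon^{2\alpha}\min\big\{(\varepsilon2^{dj})^{\delta},(\varepsilon2^{dj})^{-\delta}\big\}.$$
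The minima form two geometric sequences with fixed ratios and terms at most $1$. Their sum is bounded, and the factor $\ln n$ disappears. □

### 5.2 Proof of lower bound

As in [3], we add one bump to the density of $S$. A change of variable replaces the expansions used there, and we conclude by the classical two-point $\chi^2$ argument (see [13, Chap. 2]).

*Proof of Theorem 3.3* On $(0,1)$ define
$$Kg(x)=\int_x^1g(y)\,\frac{dy}y,\qquad Gg(x)=-xg'(x).$$
Multiplication by an independent uniform variable turns a density $g$ into $Kg$, so $f_S=K^\nu f$. For smooth $g$ with compact support in $(0,1)$, we have $KGg=g$ and $\int Gg=\int g$.

Choose $x_0\in(0,1)$ with $f_0(x_0)>0$. Both $f_0$ and $K^\nu f_0$ are continuous and positive at $x_0$, hence bounded away from zero near it. Fix a smooth $\kappa\not\equiv0$ supported in $[0,1]$ with $\int\kappa=0$. For $0<\eta\le1$, set
$$h=n^{-\frac1{2(s-1/r)+2b}},\qquad v(x)=\eta\,h^{s-\frac1r+\nu+1}\kappa\Big(\frac{x-x_0}h\Big),\qquad f_1=f_0+G^\nu v.$$
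For large $n$, $\int f_1=1$ and $K^\nu f_1=K^\nu f_0+v$. In the variable $y=(x-x_0)/h$,
$$f_1(x)-f_0(x)=\eta\,h^{s-\frac1r+1}\kappa_h(y),\qquad\kappa_h=\Big(-(x_0+hy)\frac d{dy}\Big)^\nu\kappa.$$
Here $\kappa_h$ is a polynomial in $h$ whose coefficients are smooth functions supported in $[0,1]$, and $\kappa_0'=(-x_0)^\nu\kappa^{(\nu+1)}\not\equiv0$. The dilation $g\mapsto g(\cdot/h)$ multiplies the three terms of (1) by $h^{1/r}$, $h^{1/r-m}$ and $h^{1/r-s}$. Consequently, as $h\to0$,
$$\|f_1-f_0\|_\infty\to0,\qquad\|f_1'-f_0'\|_{B^s_{r,q}}\lesssim\eta,\qquad\Delta:=\|f_1'-f_0'\|_p\sim\eta\,h^{s-\frac1r+\frac1p},$$
with constants independent of $\eta$. Since $f_1=f_0$ outside $[x_0,x_0+h]$, it follows that $f_1\ge0$ and $f_1\in\mathcal F$ for a small fixed $\eta$ and all large $n$.

Let $P_0,P_1$ be the laws of the sample under $f_0,f_1$. As $\int v=0$ and $\int v^2\lesssim h^{2(s-1/r)+2b}=1/n$,
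$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\Big(1+\int_{x_0}^{x_0+h}\frac{v^2}{K^\nu f_0}\Big)^n\le C$$
for some constant $C\ge1$. Given an estimator $\widehat g$, let $A=\{\|\widehat g-f_0'\|_p\ge\Delta/2\}$. The Cauchy–Schwarz inequality gives $P_1(A)^2\le CP_0(A)$, so either $P_0(A)\ge1/(4C)$ or $P_1(A^c)\ge1/2$. On $A^c$ we have $\|\widehat g-f_1'\|_p\ge\Delta/2$. Therefore
$$\max_{i=0,1}E_{f_i}\|\widehat g-f_i'\|_p^p\ge\frac{(\Delta/2)^p}{4C}\gtrsim n^{-\frac{(s-1/r+1/p)p}{2(s-1/r)+2b}}.\qquad\square$$
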